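# WHY DOES THE GRAPH POSTERIOR CONCENTRATE? A FIRST-MOMENT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal discovery foundation model is trained to reproduce the graph posterior of its pretraining prior. The main theorem of Anonymous (2026) states that this posterior concentrates almost surely on the graphs that best fit the true distribution in KL divergence, even under misspecification. Its proof invokes a general consistency theorem from Bayesian nonparametrics. We give a half-page proof under the same assumptions, using only basic integration theory and the strong law of large numbers. Near a suboptimal density $p$, we divide each likelihood factor by $p+\epsilon p_0$, where $p_0$ is the true density. The numerator in Bayes' formula then has summable expectations, and the denominator tends to infinity. A finite cover completes the proof. The same argument gives an exponential rate and extends to weakly compact families. We also derive the end-to-end recovery theorem without its absolute-continuity hypothesis.

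## 1 INTRODUCTION

Causal discovery foundation models learn to map datasets to graphs by training on simulated causal models. Test data need not come from the simulator, so a recovery guarantee has to allow for misspecification. Anonymous (2026), which we call the *source paper*, provides such a guarantee. Its Theorem 3.3 shows that the graph posterior concentrates on the KL-best-fitting graph set. Its results on Markov equivalence classes, identifiable DAGs and trained networks all rest on that theorem.

The source paper deduces the theorem from Corollary 1 of De Blasi & Walker (2013), which carries the whole probabilistic argument. Other treatments of misspecified nonparametric posteriors compare the likelihood with that of a best or nearly best density. The resulting ratio can have mean greater than one even when its logarithm has negative mean. These treatments therefore use fractional moments, together with minimax arguments or an induction over predictive densities.

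Is any of this needed for the graph posterior? We show that it is not. We compare the likelihood with a slight enlargement of the density being *ruled out*. An ordinary first moment then suffices, and no KL minimizer has to be constructed.

This note makes three contributions. **(1)** We give a direct proof of the concentration theorem at full strength. The complete proof is Appendix B.1. **(2)** Small changes to it give an exponential rate and replace Hellinger compactness with weak compactness. **(3)** We derive the source paper's general recovery results from it, and show that one hypothesis of its end-to-end theorem follows from the others.

## 2 RELATED WORK

**Classical consistency arguments.** Ruling out a neighborhood of each wrong parameter and then taking a finite cover goes back to Wald (1949). Berk (1966) treats misspecified posteriors under continuity and envelope conditions on the log-likelihood, which are not assumed here. Our bound on the denominator is the standard argument associated with Schwartz (1965); see Ghosh & Ramamoorthi (2003, Lemma 4.4.1).

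**Misspecified nonparametric models.** Kleijn & van der Vaart (2006) and Kleijn & Zhao (2017) construct minimax tests from fractional moments of likelihood ratios. De Blasi & Walker (2013) use a summability condition on the prior masses of Hellinger balls. Shalizi (2009) obtains exponential rates of the same form as ours under different hypotheses.

The closest earlier work, and the simplest treatment we know, is Ramamoorthi et al. (2015), which dispenses with tests. Their Remark 3 already uses neighborhoods defined by the mean likelihood ratio to a suboptimal density. It assumes that this mean is continuous, and then returns to fractional moments relative to the KL minimizer. Our normalization makes continuity automatic and removes that second step.

**Mixtures and variational bounds.** Mixing a candidate density with the true one to bound a likelihood ratio is a familiar device in maximum likelihood theory (Pfanzagl, 1988; van de Geer, 1993). Our ratio $p_0/(p+\epsilon p_0)$ can also be read as an explicit near-optimizer in the Donsker–Varadhan formula for KL divergence. Covering a compact set by the associated half-spaces is standard in large deviations (Dembo & Zeitouni, 1998). Ram et al. (2026) use that formula to study e-values for convex, weakly compact hypotheses. We claim none of these devices as new. Our contribution is to combine them into one normalization that controls both halves of Bayes' formula.

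## 3 A STATISTICAL FRAMEWORK FOR GRAPH RECOVERY

### 3.1 Framework and Target

We use the setting of the source paper. A causal model $\omega=(G,\eta)$ consists of a DAG $G$ on $d$ nodes and mechanisms $\eta$, and has observational density $p_\omega$ on $\mathbb R^d$. For a prior $\Pi$, let $\mathcal G_\Pi$ be the finite set of DAGs with positive prior mass. Write

$$
\Omega=\{(G,\eta):G\in\mathcal G_\Pi,\ \eta\in\operatorname{supp}\Pi(\cdot\mid G)\},\qquad
\mathcal F_G=\{p_{G,\eta}:(G,\eta)\in\Omega\},\qquad
\mathcal F=\bigcup_{G\in\mathcal G_\Pi}\mathcal F_G .
$$

The test data $X_0^{(n)}=(X_1,\dots,X_n)$ are i.i.d. from $P_0$, whose density $p_0$ need not lie in $\mathcal F$. Expectation under their law is denoted by $\mathbb E_0$. The posterior on $\Omega$ is

$$
\Pi_n(A)=\frac{\int_A\prod_{i=1}^n p_\omega(X_i)\,\Pi(d\omega)}{m_n(X_0^{(n)})},\qquad
m_n(x)=\int_\Omega\prod_{i=1}^n p_\omega(x_i)\,\Pi(d\omega). \tag{1}
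$$

Its graph marginal is $P_{\Pi,n}(\cdot\mid X_0^{(n)})$. With $K(p)=\mathrm{KL}(p_0\|p)$, set

$$
K_0(G)=\inf_{p\in\mathcal F_G}K(p),\qquad
K_0^\star=\min_{G\in\mathcal G_\Pi}K_0(G),\qquad
\mathcal E_0=\{G\in\mathcal G_\Pi:K_0(G)=K_0^\star\}.
$$

The set $\mathcal E_0$ is the *KL-best-fitting graph set*.

### 3.2 Large-Sample Causal Target

The hypotheses are a dominated model, Hellinger compactness of each $\mathcal F_G$, and positive prior mass near a finite KL optimum. They are those of the source paper and are stated precisely in Appendix A.1.

**Theorem 3.1** (Graph-posterior concentration; source Theorem 3.3). *Under Assumptions A.1–A.3,*

$$
P_{\Pi,n}\big(\mathcal E_0\mid X_0^{(n)}\big)\longrightarrow1\qquad P_0^\infty\text{-almost surely}.
$$

The proof also gives a stronger conclusion under a weaker compactness condition.

**Proposition 3.2** (Exponential rate under weak compactness). *Let Assumptions A.1 and A.3 hold, and let each $\mathcal F_G$ be compact for weak convergence of distributions on $\mathbb R^d$. Then, for every $G\in\mathcal G_\Pi\setminus\mathcal E_0$,*

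$$
\limsup_{n\to\infty}\frac1n\log P_{\Pi,n}\big(G\mid X_0^{(n)}\big)\le-\big(K_0(G)-K_0^\star\big)\qquad P_0^\infty\text{-almost surely}.
$$

When the model contains the truth, the target has a causal description.

**Corollary 3.3** (Correct specification; source Proposition 3.4 and Corollaries 3.5–3.6). *Let Assumptions A.1–A.3 hold, and let $p_0\in\mathcal F_{G_0}$ for some $G_0\in\mathcal G_\Pi$. Then $K_0^\star=0$, and the posterior concentrates almost surely on*

$$
\mathcal E_0=\{G\in\mathcal G_\Pi:p_0\in\mathcal F_G\}.
$$

1. *Suppose that $P_0$ is Markov and faithful to every graph in this set, and that $p_0\in\mathcal F_G$ for every $G\in\mathcal G_\Pi$ in the Markov equivalence class $[G_0]_{\rm MEC}$. Then $\mathcal E_0=\mathcal G_\Pi\cap[G_0]_{\rm MEC}$.*
2. *If $p_0\notin\mathcal F_G$ for every $G\ne G_0$, then $\mathcal E_0=\{G_0\}$.*

**Implications for pretraining priors.** Hellinger compactness implies weak compactness, and the latter is easier to check. Suppose that a simulator outputs $\Phi_G(\eta,Z)$, where $Z$ has a fixed law, $\eta$ ranges over a compact metric space, and $\Phi_G$ is continuous in $\eta$. Dominated convergence makes the output law weakly continuous in $\eta$, so the family is weakly compact. For such simulators, concentration does not require the Hellinger continuity that the source paper leaves as an assumption in its Appendix F.6.

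### 3.3 From Pretraining to Causal Recovery

A pretraining task $(G,X^{(n)})$ consists of the graph of a draw $\omega\sim\Pi$ and $n$ i.i.d. observations from $p_\omega$. A network outputs a graph distribution $q_\theta(\cdot\mid X^{(n)})$. Its risk and posterior error, averaged over tasks, are

$$
R_n(\theta)=\mathbb E\big[-\log q_\theta(G\mid X^{(n)})\big],\qquad
\mathcal L_n(\theta)=\mathbb E\,\mathrm{KL}\big(P_{\Pi,n}(\cdot\mid X^{(n)})\,\big\|\,q_\theta(\cdot\mid X^{(n)})\big).
$$

Let $\widehat R_{M,n}$ be the empirical risk on $M$ tasks. Let $\widehat\theta_{M,r,n}$ minimize it to within $1/M$ over the parameter set $\Theta_r$ of capacity $r$.

**Theorem 3.4** (End-to-end recovery; source Theorems 3.2 and 3.7). *Under Assumptions A.1–A.4, for each $n$ there is a deterministic nondecreasing sequence $r_{M,n}\to\infty$ such that $\mathcal L_n(\widehat\theta_{M,r_{M,n},n})\to0$ in probability as $M\to\infty$. For any such sequences, let $\widehat q_{M,n}$ be the trained network. If the test data are independent of pretraining, then for every $\delta>0$,*

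$$
\lim_{n\to\infty}\limsup_{M\to\infty}\Pr\Big(\mathbb E_0\big[1-\widehat q_{M,n}(\mathcal E_0\mid X_0^{(n)})\big]>\delta\Big)=0,
$$

*where $\Pr$ refers to the randomness in pretraining.*

The source paper additionally assumes that $P_0^n$ is absolutely continuous with respect to the law of a pretraining dataset. Appendix A.1 shows that this is automatic.

## 4 METHOD

### 4.1 Normalizing at a Suboptimal Density

By compactness, it is enough to rule out a neighborhood of each $p$ with $K(p)>K_0^\star$. We divide every likelihood factor in (1) by

$$
g=p+\epsilon p_0 ,
$$

which leaves the posterior unchanged. This function has three useful properties.

- **It exceeds $p$ wherever $p_0>0$.** Hence $\mathbb E_0[p/g]<1$.
- **It is at least $\epsilon p_0$.** Hence $f\mapsto\mathbb E_0[f/g]$ is continuous and stays below some $\rho<1$ near $p$. The numerator of (1) over that neighborhood has mean at most $\rho^n$.
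- **It still fits worse than the best densities when $\epsilon$ is small.** Hence a set of models of positive prior mass outgrows it, and the denominator diverges.

### 4.2 Why the Added Term Is Needed

The mean likelihood ratio to $p$ itself need not be continuous on a Hellinger-compact family. On $(0,1)$, take

$$
p_0(x)=1,\qquad p(x)=2x,\qquad f_t=(1-t)p+tp_0,\quad 0\le t\le\tfrac12 .
$$

This family is Hellinger compact, all its KL divergences from $p_0$ are finite, and $p=f_0$ is suboptimal. Yet $\mathbb E_0[f_t/p]=\infty$ for every $t>0$. In contrast, $\mathbb E_0[f_t/g]$ is finite and affine in $t$.

## 5 COMPARISON WITH EXISTING PROOFS

Table 1 lists the main steps of each argument. All three also use a finite cover.

**Table 1: Routes to posterior concentration on a compact family.**

| Argument | Main steps | Scope |
|---|---|---|
| Source paper, Lemma A.6 and Appendix C.1 | Lower semicontinuity of KL (cited); existence and compactness of the set of minimizers; a summability check; the De Blasi–Walker theorem (cited); Hellinger separation of wrong graphs from the minimizers | Theorem 3.1 |
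| Ramamoorthi et al. (2015), Propositions 1–3 and Theorems 1–2 | Minimax choice of a fractional power; induction over predictive densities; Markov's inequality and Borel–Cantelli; Schwartz's denominator bound | Assumes a unique minimizer, further integrability, and a separation condition on the convex hull |
| This note, Appendix B.1 | Choice of $\epsilon$ by monotone convergence; a geometric series; Schwartz's denominator bound (proved in place) | Theorem 3.1 |

The main saving is that a first moment passes through the prior integral and factors over the observations. A fractional power does not pass through that integral, and the convexity and induction steps are there to handle it.

## 6 LIMITATIONS AND CONCLUSION

The graph posterior concentrates because, after one change of normalization, the numerator of Bayes' formula vanishes near each suboptimal density while the denominator diverges. The limitations of the original theorem remain. Under misspecification, $\mathcal E_0$ may exclude the true DAG, and nothing is said about how mass is divided within $\mathcal E_0$. Our rate is asymptotic and concerns the exact posterior. For a trained network the guarantee is still an iterated limit, and its empirical-risk step follows the source paper.

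## A TECHNICAL ASSUMPTIONS

### A.1 Assumptions for Posterior Concentration

**Assumption A.1** (Domination and measurability; source A.5). The densities $p_0$ and $p_\omega$ are taken with respect to one $\sigma$-finite measure $\mu$. The map $\omega\mapsto p_\omega$ and the posterior integrals and sets considered are measurable. As usual in (1), we use versions for which $p_\omega(x)$ is jointly measurable in $(\omega,x)$.

**Assumption A.2** (Compactness; source A.7). Each $\mathcal F_G$ is compact in the Hellinger metric $H(f,f')=\|\sqrt f-\sqrt{f'}\|_{L^2(\mu)}$.

**Assumption A.3** (Prior mass near a finite optimum; source A.8–A.9). We have $K_0^\star<\infty$, and $\Pi\{\omega:K(p_\omega)\le K_0^\star+\delta\}>0$ for every $\delta>0$.

These assumptions make (1) well defined. The models with $K(p_\omega)<\infty$ have positive prior mass, and each has $p_\omega>0$ $P_0$-almost surely. Also, $m_n$ integrates to one. Fubini's theorem therefore gives

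$$
0<m_n<\infty\qquad P_0^n\text{-almost surely}. \tag{2}
$$

In particular, $P_0^n$ is absolutely continuous with respect to the law of a pretraining dataset, which has density $m_n$.

### A.2 Assumptions for Learning the Posterior

The next assumption is used only in Theorem 3.4.

**Assumption A.4** (Pretraining; hypotheses of source Theorem 3.2). For each $n$, the tasks are i.i.d., the model classes are nested, and $R_n$ is finite on every $\Theta_r$. For each $r$ and $n$,

$$
\Delta_{M,r,n}:=\sup_{\theta\in\Theta_r}\big|\widehat R_{M,n}(\theta)-R_n(\theta)\big|\longrightarrow0\quad\text{in probability as }M\to\infty .
$$

For each $n$, the approximation error $\varepsilon_{\rm app}(r,n):=\inf_{\theta\in\Theta_r}\mathcal L_n(\theta)$ tends to zero as $r\to\infty$.

## B PROOFS FOR THE LARGE-SAMPLE CAUSAL TARGET

Ratios are evaluated on $\{p_0>0\}$, which almost surely contains every observation.

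### B.1 Proof of Theorem 3.1

*Proof.* Fix $G\in\mathcal G_\Pi\setminus\mathcal E_0$ and $p\in\mathcal F_G$, so that $K_0^\star<K(p)\le\infty$. We find a neighborhood of $p$ whose posterior mass tends to zero.

**The neighborhood.** As $\epsilon$ decreases from $1$ to $0$, the function $\log\frac{p_0}{p+\epsilon p_0}$ increases to $\log\frac{p_0}{p}$. It is bounded below by the $P_0$-integrable function $-p/p_0$. By monotone convergence, we can fix $\epsilon>0$ such that $g=p+\epsilon p_0$ satisfies

$$
K_0^\star<\kappa:=\mathbb E_0\log\frac{p_0}{g}\le\log\frac1\epsilon .
$$

Since $p/g<1$ almost surely, we can fix $\rho$ with $\mathbb E_0[p/g]<\rho<1$. The set

$$
U=\{f\in\mathcal F:\mathbb E_0[f/g]<\rho\}
$$

contains $p$. It is open, because $p_0/g\le1/\epsilon$ and the Cauchy–Schwarz inequality give

$$
\big|\mathbb E_0[f/g]-\mathbb E_0[f'/g]\big|\le\|f-f'\|_1/\epsilon\le2H(f,f')/\epsilon .
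$$

Put $L_n(\omega)=\prod_{i=1}^n p_\omega(X_i)/g(X_i)$. Then (1) reads

$$
\Pi_n(p_\omega\in U)=\frac{N_n}{D_n},\qquad
N_n=\int_{\{p_\omega\in U\}}L_n\,d\Pi,\qquad
D_n=\int_\Omega L_n\,d\Pi .
$$

**The numerator tends to zero.** By Tonelli's theorem and independence,

$$
\mathbb E_0N_n=\int_{\{p_\omega\in U\}}\big(\mathbb E_0[p_\omega/g]\big)^n\,\Pi(d\omega)\le\rho^n .
$$

Thus $\sum_nN_n$ has finite mean, and $N_n\to0$ almost surely.

**The denominator tends to infinity.** The set $B=\{\omega:K(p_\omega)<\kappa\}$ has positive prior mass by Assumption A.3. For each $\omega\in B$,

$$
\mathbb E_0\log(p_\omega/g)=\kappa-K(p_\omega)\in(0,\infty),
$$

so $L_n(\omega)\to\infty$ almost surely by the strong law of large numbers. By Fubini's theorem, almost surely this divergence holds for $\Pi$-almost every $\omega\in B$. Fatou's lemma then gives $D_n\to\infty$ almost surely.

**The finite cover.** We have shown that $\Pi_n(p_\omega\in U)\to0$ almost surely. The sets $U$ do not depend on the data, and by Assumption A.2 finitely many of them, $U_1,\dots,U_J$, cover $\mathcal F_G$. Hence

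$$
P_{\Pi,n}\big(G\mid X_0^{(n)}\big)\le\sum_{j=1}^J\Pi_n(p_\omega\in U_j)\longrightarrow0\qquad\text{almost surely}.
$$

Summing over the finitely many $G\in\mathcal G_\Pi\setminus\mathcal E_0$ proves the theorem. ∎

### B.2 Proof of Proposition 3.2

*Proof.* Fix $0<\gamma<K_0(G)-K_0^\star$ and $p\in\mathcal F_G$. Choose $\epsilon$ as in Appendix B.1, now small enough that $\kappa>K_0^\star+\gamma$. Let $h=p_0/g$ on $\{p_0>0\}$ and $h=0$ elsewhere. Then $0\le h\le1/\epsilon$ and

$$
\int hp\,d\mu<1,\qquad \mathbb E_0\log h>K_0^\star+\gamma . \tag{3}
$$

We first make $h$ continuous. For small $a>0$, the function $h+a$ also satisfies (3). Bounded continuous functions are dense in $L^1$ of the finite Borel measure $(p+p_0)\,d\mu$. By truncation, the approximants of $h+a$ can be given values in $[a,a+1/\epsilon]$. The logarithm is Lipschitz on that interval, so a sufficiently close approximant $\tilde h$ satisfies (3).

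Now fix $\rho$ with $\int\tilde hp\,d\mu<\rho<1$, and redefine

$$
g=p_0/\tilde h,\qquad \kappa=\mathbb E_0\log\tilde h,\qquad U=\Big\{f\in\mathcal F:\int\tilde hf\,d\mu<\rho\Big\}.
$$

Define $L_n$, $N_n$ and $D_n$ from these as before. The set $U$ is a weakly open neighborhood of $p$. On it, $\mathbb E_0[f/g]\le\int\tilde hf\,d\mu<\rho$, so again $N_n\to0$ almost surely.

The set $\{\omega:K(p_\omega)<\kappa-\gamma\}$ has positive prior mass. For each $\omega$ in it, the strong law gives $e^{-n\gamma}L_n(\omega)\to\infty$ almost surely. Fubini's theorem and Fatou's lemma give $e^{-n\gamma}D_n\to\infty$. Therefore $e^{n\gamma}\Pi_n(p_\omega\in U)\to0$ almost surely.

A finite cover of $\mathcal F_G$ yields $e^{n\gamma}P_{\Pi,n}(G\mid X_0^{(n)})\to0$ almost surely. Let $\gamma$ increase to $K_0(G)-K_0^\star$, which may be infinite, along a sequence. ∎

### B.3 Proof of Corollary 3.3

*Proof.* If $p_0\in\mathcal F_G$, then $K_0(G)=0$. In particular, $K_0^\star=0$. Conversely, let $K_0(G)=0$. The inequality $-\log t\ge2(1-\sqrt t)$ gives $K(f)\ge H(p_0,f)^2$. So $p_0$ lies in the Hellinger closure of $\mathcal F_G$, which equals $\mathcal F_G$ by compactness. This identifies $\mathcal E_0$, and Theorem 3.1 gives concentration on it.

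In case 1, the d-separations of every $G\in\mathcal E_0$, including $G_0$, are exactly the conditional independences of $P_0$. Thus $\mathcal E_0\subseteq\mathcal G_\Pi\cap[G_0]_{\rm MEC}$, and the reverse inclusion is assumed. Case 2 is immediate. ∎

## C PROOF OF THE END-TO-END RECOVERY RESULT

*Proof of Theorem 3.4.* Fix $n$. We begin with the usual empirical-risk argument, as in the source paper. The difference $R_n(\theta)-\mathcal L_n(\theta)$ is the conditional entropy of $G$ given $X^{(n)}$, which is finite and does not depend on $\theta$. Approximate minimization gives $R_n(\widehat\theta_{M,r,n})\le\inf_{\Theta_r}R_n+2\Delta_{M,r,n}+1/M$. Subtracting the entropy,

$$
\mathcal L_n(\widehat\theta_{M,r,n})\le\varepsilon_{\rm app}(r,n)+2\Delta_{M,r,n}+1/M . \tag{4}
$$

Choose integers $M_1<M_2<\cdots$ such that $\Pr(\Delta_{M,r,n}>1/r)\le1/r$ for all $M\ge M_r$. Set $r_{M,n}=r$ for $M_r\le M<M_{r+1}$, and $r_{M,n}=1$ for $M<M_1$. Along this sequence, the right side of (4) tends to zero in probability. This proves the first claim.

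We now pass to the test distribution. By (2), there is a finite constant $c_n$ with $P_0^n(p_0^{\otimes n}>c_nm_n)\le1/n$. Every measurable function $Z$ of the dataset with values in $[0,1]$ therefore satisfies

$$
\mathbb E_0Z\le\frac1n+c_n\int Z\,m_n\,d\mu^n .
$$

Take $Z$ to be the total variation distance between $\widehat q_{M,n}$ and the graph posterior. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and Jensen's inequality give

$$
\mathbb E_0\big[1-\widehat q_{M,n}(\mathcal E_0\mid X_0^{(n)})\big]
\le\mathbb E_0\big[1-P_{\Pi,n}(\mathcal E_0\mid X_0^{(n)})\big]+\frac1n+c_n\sqrt{\tfrac12\mathcal L_n(\widehat\theta_{M,r_{M,n},n})}.
$$

By Theorem 3.1 and bounded convergence, the first two terms sum to less than $\delta/2$ for all large $n$. For each such $n$, the last term tends to zero in probability as $M\to\infty$. The inner limit superior in the theorem is therefore zero for all large $n$. ∎
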